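# Audited Dummies: Finite-Sample FDR Control from a Single Forward-Selection Path under Arbitrary Predictor Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward selection with synthetic null predictors (dummies) scales to millions of variables, but it can lose control of the false discovery rate (FDR) when the predictors are correlated. We show that one forward-selection path, run on the original design, suffices for FDR control in finite samples. The response model, the dimension and the dependence among predictors are arbitrary, provided that each predictor can be redrawn given the others. Our dummies are such conditional draws, and they never enter the model. Each candidate discovery is audited by exchanging it with one of its dummies, which requires no refit. Without the audit, the FDR can tend to one. For Gaussian designs with a sparse precision matrix, the procedure costs about as much as one virtual-dummy experiment. We also prove an oracle inequality and show that the procedure attains the sharp selection boundary of sparse regression with correlated predictors. This includes designs on which every model-X knockoff filter, and the Benjamini–Hochberg procedure with any conditional randomization test, is powerless.

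## 1 Introduction

In 1984, Miller suggested adding artificial random predictors to a regression in order to see when forward selection starts to pick noise. That year also brought the Gibbs sampler of Geman and Geman, which handles a complicated joint law by redrawing one variable at a time. This paper combines the two ideas into a selection method with a finite-sample error guarantee.

We observe a response $y\in\mathbb R^n$ and a random design $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$. Variable $j$ is *null* if $x_j$ and $y$ are independent given the other columns $X_{-j}$. In the linear model $y=X\beta+\varepsilon$, this holds when $\beta_j=0$. Let $\mathcal N$ be the set of nulls and $\mathcal A$ its complement. For a selected set $\widehat{\mathcal A}$,
$$
\mathrm{FDR}=\mathbb E\,\frac{|\widehat{\mathcal A}\cap\mathcal N|}{|\widehat{\mathcal A}|\vee1},\qquad 
\mathrm{TPR}=\mathbb E\,\frac{|\widehat{\mathcal A}\cap\mathcal A|}{|\mathcal A|\vee1}.
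$$

*Model-X knockoffs* (Candès et al., 2018) control the FDR in finite samples. They need a joint copy of the whole design, which can be expensive to construct and can be forced to lie very close to $X$.

The *T-Rex selector* (Machkour et al., 2025) instead appends independent dummies and votes over many early-terminated forward paths. Koka et al. (2026) made it scale to biobank data with *virtual dummies*, which are represented only by their projections along the path.

The T-Rex guarantee, however, is a limit over infinitely many experiments, and it assumes an urn model for the selected nulls. With correlated predictors, the target level is exceeded in simulations (Koka and Muma, 2026; Scheidt and Muma, 2026). Koka et al. (2026) leave open the construction of virtual dummies that reflect the dependence in $X$.

We give such a construction and prove that it controls the FDR. Each variable races against a few dummies drawn from its own conditional law. The races won by dummies measure how often nulls win by chance. The obstacle is that the dummies of one variable are built from the other variables, so a null can influence the very count that is used to judge it. One exchange per candidate removes this effect exactly. The exchange is cheap because a forward path ignores a variable until that variable enters.

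### 1.1 Contributions

1. **Finite-sample FDR control from one path.** Theorem 1 holds for every $n$ and $p$, every response model and every design with samplable conditionals. It also covers Gaussian and discrete designs with unknown parameters and known Markov neighborhoods. Proposition 1 shows that the audit cannot be dropped.
2. **Oracle inequality.** Under local dependence, the procedure follows the path essentially until the true rank-weighted false discovery proportion reaches the target level (Theorem 2). No logarithmic factor is lost.
3. **Optimality and separation.** In sparse regression with correlated Gaussian predictors, the procedure attains the optimal selection boundary (Theorem 3). On some of these designs its power tends to one while knockoff filters and conditional randomization p-values fail (Theorem 4).

### 1.2 Related Work

The closest method is the sequential conditional randomization test (CRT) of Li and Candès (2021). Our races are an instance of their comparison between a variable and its conditional resamples. Their FDR bounds contain an inflation term that reflects the dependence among the comparisons. One-at-a-time knockoffs (Guan et al., 2025) use a similar comparison and control the FDR asymptotically. Luo et al. (2024) use conditional resampling to estimate the FDR of a path. The adaptive virtual dummies of Koka and Muma (2026) are reported to control it empirically.

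Exact corrections are available through conditional calibration (Fithian and Lei, 2022; Luo et al., 2022; Lee and Ren, 2024). That approach integrates the output of a procedure over resampled data for each candidate. The audit shares its variable-by-variable accounting, and it resembles the exchange argument of Jin and Candès (2023). It needs neither an integral nor a refit. Liu et al. (2022) use the fact that inactive variables do not affect a Lasso fit to reduce the CRT to one refit per active variable.

Our final step is the e-BH procedure (Wang and Ramdas, 2022; see also Blanchard and Roquain, 2008). The two prices in Section 3.2 are modeled on Javanmard and Montanari (2015) and on Benjamini and Yekutieli (2001). The boundary in Theorem 3 is that of Abraham et al. (2024) for the Gaussian sequence model. Theorem 4(a) is a model-X version of the "whiteout" found by Li and Fithian (2021).

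### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the vector of ones, and $P_A$ for the projector onto the columns indexed by $A$. Further, $h_k=\sum_{i\le k}1/i$, and $\Phi$ is the standard normal distribution function. All maps are assumed measurable, and $1/\infty=0$.

## 2 Preliminaries

### 2.1 Forward Selectors

A *forward selector* assigns to $(X,y)$ a family of *entry regions* $E_t\subseteq\mathbb R^n$, $t>0$. The *hitting time* of a vector $x$ is
$$
\tau(x)=\min\{t: x\in E_t\}.
$$
The minimum is assumed to be attained, and $\min\varnothing=\infty$. Variable $j$ *enters* at time $\tau_j=\tau(x_j)$. We require the following version of the stability condition of Koka et al. (2026).

**(Sel)** If $X'$ differs from $X$ only in column $j$, then $(X,y)$ and $(X',y)$ have the same regions $E_t$ for all $t\le\min(\tau_j,\tau_j')$.

For least angle regression (LARS), $E_t$ consists of the vectors whose absolute inner product with the current residual is at least $1/t$. Appendix A also treats the Lasso, orthogonal matching pursuit (OMP) and general stepwise rules. The path is terminated after $K$ entries by making all later regions empty.

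### 2.2 Conditional Dummies

Each variable receives $M\ge1$ dummies
$$
d_{jm}=G_j(X,U_{jm}),\qquad m=1,\dots,M,
$$
where the seeds $U_{jm}$ are i.i.d. and independent of $(X,y)$. We put $d_{j0}=x_j$.

**Assumption 1.** For every $j$, the vectors $d_{j0},d_{j1},\dots,d_{jM}$ are exchangeable given $X_{-j}$.

The following constructions satisfy this assumption.

- **(K) Known conditionals.** Draw $d_{jm}$ from the law of $x_j$ given $X_{-j}$. For i.i.d. rows $N(0,\Sigma)$ with $\Theta=\Sigma^{-1}$, this reads
$$
d_{jm}=\bar x_j+\frac{U_{jm}}{\sqrt{\Theta_{jj}}},\qquad \bar x_j=-\sum_{i\ne j}\frac{\Theta_{ij}}{\Theta_{jj}}\,x_i,\qquad U_{jm}\sim N(0,I_n).\tag{1}
$$
- **(S) Gaussian rows with unknown mean and covariance.** Suppose that a set $N(j)\not\ni j$ containing all $i\neq j$ with $\Theta_{ij}\ne0$ is known. Keep the projection of $x_j$ onto the span of $\mathbf 1$ and $X_{N(j)}$. Rotate the remainder uniformly within the orthogonal complement.
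- **(P) Discrete i.i.d. rows with unknown law.** Suppose that $x_j$ depends on $X_{-j}$ only through known columns $X_{N(j)}$. Permute the entries of $x_j$ uniformly among rows that agree on $N(j)$.

In (S) and (P), the conditional law of $x_j$ is invariant under the group that is applied, which gives exchangeability. Huang and Janson (2020) condition on sufficient statistics in the same way to construct knockoffs.

## 3 Variable Selection and FDR Control with Audited Dummies

### 3.1 Races

The selector is run on $(X,y)$ alone. The dummies are only checked against its regions. A *configuration* $Z$ consists of $y$, $X$ and all dummies. For each variable, define
$$
T_j=\min_{0\le m\le M}\tau(d_{jm}),\qquad q_j=1+\#\{i:\tau_i<T_j\}.
$$
Variable $j$ *wins* if $x_j$ is the only one of its $M+1$ vectors that attains $T_j$. It *loses* if the only such vector is a dummy. Otherwise it does neither. For a winner, $q_j$ is its rank on the path.

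To *permute race $j$* means to permute $d_{j0},\dots,d_{jM}$, to take the vector in slot $0$ as the new column $j$, and to regenerate the dummies of all other variables from the new design and the old seeds.

**Lemma 1 (Invariance).** *Permuting race $j$ leaves unchanged $T_j$, $q_j$, the regions $(E_t)_{t\le T_j}$, and the vectors of race $j$ that attain $T_j$.*

*Proof.* See Appendix B.

### 3.2 Prices and the Audit

Fix a level $\alpha\in(0,1)$ and a small slack $\delta\in(0,1)$. We attach to each loser a *price*. It is the number of discoveries that would be needed to justify selecting a variable in the loser's position.

List the losers by increasing $T_j$, breaking ties by index. If $j$ is the $l$-th loser, put $c_l=\lceil(1-\delta)q_j\rceil$ and $\rho_j(Z)=\min(\rho_l',\rho_l'')$, where
$$
\rho_l'=\begin{cases}c_l&\text{if }\sum_{i\le l}1/c_i\le(1-\delta)\alpha M,\\ \infty&\text{otherwise,}\end{cases}
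\qquad\qquad
\rho_l''=\frac{l\,h_p}{\delta\alpha M}.\tag{2}
$$
The first price uses most of the error budget. The second is a reserve that remains available if many losses occur early. In every configuration,
$$
\sum_{j\text{ loses}}\frac1{\rho_j(Z)}\le(1-\delta)\alpha M+\delta\alpha M=\alpha M.\tag{3}
$$

**Algorithm 1 (Audited dummy selection).**

1. Run the selector once on $(X,y)$. Draw the dummies and determine the winners.
2. *Audit.* For each winner $j$, let $Z^j$ be the configuration obtained by permuting race $j$ so that $x_j$ and $d_{j1}$ are exchanged. By Lemma 1, $j$ loses in $Z^j$. Set $R_j=\rho_j(Z^j)$. For all other variables, set $R_j=\infty$.
3. Let $\hat k$ be the largest integer $k\ge0$ with $\#\{j:R_j\le k\}\ge k$. Return $\widehat{\mathcal A}=\{j:R_j\le\hat k\}$.

**Theorem 1 (FDR control from a single path).** *Let Assumption 1 hold. For every forward selector, all $n,p,M,K$, and every law of $y$ given $X$, Algorithm 1 satisfies*
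$$
\mathrm{FDR}\;\le\;\mathbb E\sum_{j\in\mathcal N}\frac1{R_j}\;=\;\frac1M\,\mathbb E\sum_{j\in\mathcal N:\ j\text{ loses}}\frac1{\rho_j(Z)}\;\le\;\alpha .
$$
*Every $R_j$ can be computed from the regions of the original path, so the selector is never run again.*

*Proof.* See Appendix B.

**Remark 1.** The FDR bound holds for any prices that satisfy (3) and do not depend on how the dummies of a variable are numbered. For example, one may count earlier winners instead of earlier entries in $c_l$. The single-path property holds whenever a price depends only on events up to the loser's time $T_j$.

### 3.3 The Role of the Audit

It is tempting to price a winner by relabeling it as a loser and leaving all other races as they are. Call this the *unaudited* rule. When the columns are independent and the dummies are independent copies, it coincides with Algorithm 1. Under dependence it can fail completely.

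**Proposition 1.** *Let the rows of $X$ be i.i.d. centered Gaussian with $\Theta=I+\mathbf 1\mathbf 1^\top$, and let $y\neq0$ be independent of $X$. Use LARS or OMP, the dummies (1), and a fixed $M\ge1/((1-\delta)\alpha)$. Then the FDR of the unaudited rule tends to $1$ as $p\to\infty$.*

*Proof.* See Appendix B.

### 3.4 Virtual Implementation and Computational Complexity

Consider the dummies (1) with LARS or OMP. All residuals lie in the span of $y$ and the selected columns. Let $e_1,\dots,e_{K+1}$ be an orthonormal basis of this span. Following Koka et al. (2026), we store only projections onto this basis. With $a_k=X^\top e_k$,
$$
\langle d_{jm},e_k\rangle=(a_k)_j-\frac{(\Theta a_k)_j}{\Theta_{jj}}+\frac{g_{jmk}}{\sqrt{\Theta_{jj}}}.
$$
The $g_{jmk}$ are i.i.d. standard normal, because the basis is independent of the seeds. No dummy ever has to be realized in $\mathbb R^n$.

The outcome of each race and its value $q_j$ are determined by inner products with the residuals at the $K$ entry times (Appendix A). Computing them costs $O(MpK^2)$. In the audit of $j$, each dummy of a variable $i\neq j$ moves by
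$$
-\frac{\Theta_{ij}}{\Theta_{ii}}\,(d_{j1}-x_j).\tag{4}
$$
One audit therefore costs at most $O(MpK)$.

The total is $O(npK+MpK^2)$ operations and $O(K)$ products of $\Theta$ with a vector. Apart from those products, this is the cost of a single T-Rex experiment with $Mp$ virtual dummies.

## 4 Finite-Sample and Asymptotic Power

### 4.1 An Oracle Inequality

In this subsection, assume that no two variables enter simultaneously. Let $J_1,J_2,\dots$ be the variables in order of entry. An oracle that knows the nulls can track
$$
\Gamma_k=\sum_{i\le k}\frac{1\{J_i\in\mathcal N\}}{i}.
$$
This is a rank-weighted false discovery proportion. It lies between $1$ and $k/k_1$ times the ordinary proportion among the first $k$ entries, where $k_1$ is the rank of the first null.

Let $\mathcal W_k$ be the set of winners among $J_1,\dots,J_k$, and put
$$
Q_k=\sum_{j\in\mathcal A:\ j\text{ loses},\ q_j\le k}\frac1{q_j},\qquad v=\sum_{i}\frac{\mathbb P(J_i\in\mathcal N)}{i^2}.
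$$
Note that $v\to0$ whenever, for each fixed $i$, the probability that $J_i$ is null tends to zero.

**Theorem 2 (Oracle inequality).** *Let Assumption 1 hold. Suppose that there is a graph on the variables, of maximum degree $\Delta$, such that $G_j$ uses only column $j$ and its neighbors. Let $\eta>0$. With probability at least $1-8(\Delta+1)v/\eta^2$, we have $\mathcal W_k\subseteq\widehat{\mathcal A}$ for every $k$ such that*
$$
|\mathcal W_k|\ge(1-\delta)k\qquad\text{and}\qquad \Gamma_k+\frac{Q_k+\Delta+1}{M}\le(1-\delta)^2\alpha-\eta .
$$

*Proof.* See Appendix B.

Nothing is assumed about the response. To win, a variable only has to beat its own $M$ dummies, which involves no correction for $p$ tests. For i.i.d. columns, the conditions on $\mathcal W_k$ and $Q_k$ hold automatically in sparse problems.

**Corollary 1.** *Let the columns be i.i.d., with independent copies as dummies, and let the path have at least $k=k_p$ entries. Suppose that $M\to\infty$, $Mk+|\mathcal A|h_k=o(p)$ and $v\to0$. Fix $\delta$ and $\eta$. Outside an event of vanishing probability, $\Gamma_k\le(1-\delta)^2\alpha-\eta$ implies that all but $o_P(k)$ of the first $k$ entrants are selected.*

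*Proof.* See Appendix B.

### 4.2 The Sharp Boundary for Correlated Designs

We now drop the graph condition and consider sparse Gaussian regression as $p\to\infty$.

**Assumption 2.** Fix $\vartheta\in(0,1)$, $\nu>0$, $C_0<\infty$ and the slack $\delta$.

- **(Design)** The rows of $X$ are i.i.d. $N(0,\Sigma)$, with $\Sigma_{jj}=1$ and $\Theta_{jj}\le C_0$. Moreover, $n\ge p^{1-\vartheta+\nu}$ and $\gamma:=(\|\Sigma\|+\|\Theta\|)\log p=p^{o(1)}$.
- **(Signal)** We have $y=X\beta+\varepsilon$, where $X$, $\beta$ and $\varepsilon\sim N(0,I_n)$ are independent. The $\sqrt n\beta_j$ are i.i.d., equal to each of $\pm\mu$ with probability $p^{-\vartheta}/2$, and zero otherwise. With $s=p^{1-\vartheta}$,
$$
\mu=\lambda_0+b,\qquad\lambda_0=\sqrt{2\log(p/s)},\qquad b=b_p=o(\sqrt{\log p}).
$$
- **(Tuning)** Algorithm 1 uses OMP and the dummies (1), with $s\gamma^2\le K<\min(n,p)$, $\gamma^8\le M=p^{o(1)}$ and $1/\log p\le\alpha\le1/2$.

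The powers of $\gamma$ are not optimized.

**Theorem 3 (Sharp boundary).** *Under Assumption 2:*

*(a) Algorithm 1 has $\mathrm{FDR}\le\alpha$ and $\mathrm{TPR}\ge\Phi(b)-o(1)$.*

*(b) Every selection rule has $\mathrm{TPR}\le\Phi(b)+\mathrm{FDR}+o(1)$.*

*Proof.* See Appendix B.

With $\alpha\to0$, Algorithm 1 thus asymptotically minimizes $\mathrm{FDR}+1-\mathrm{TPR}$ over all rules. The boundary is that of an orthogonal design, and the variance inflation factors $\Theta_{jj}$ do not appear in it.

The reason is that the other columns see a signal of size $\mu$ only as a shift of size $\mu\sqrt{1-1/\Theta_{jj}}$. This is too weak to be located among $p$ positions. Until the signal enters, neither the path nor the signal's dummies react to it.

### 4.3 Comparison with Knockoffs and Conditional Randomization

Let $p$ be even, and let $\Sigma_0$ be block diagonal with $2\times2$ correlation blocks whose off-diagonal entry is $1/2$. Define
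$$
\Sigma\;\propto\;\Sigma_0-\Bigl(\frac32-\frac1{\log^2p}\Bigr)\frac{\mathbf 1\mathbf 1^\top}{p},\tag{5}
$$
scaled to have unit diagonal. The scale factor tends to one, and $\Sigma_0\mathbf 1=\frac32\mathbf 1$. Hence $\Theta_{jj}\to4/3$, $\|\Theta\|\sim\log^2p$ and $\mathbf 1^\top\Sigma\mathbf 1\sim p/\log^2p$. In particular, $\Sigma$ is covered by Assumption 2.

By a *knockoff filter* we mean the procedure of Candès et al. (2018), with any row-wise knockoff construction, Gaussian or not, and any statistics with the flip-sign property. By a *CRT p-value* for $j$ we mean any statistic that is superuniform when $x_j$ is redrawn from its law given $X_{-j}$, independently of $y$.

**Theorem 4 (Separation).** *Let Assumption 2 hold with the covariance (5) and $b\to\infty$, so that Algorithm 1 has $\mathrm{TPR}\to1$. Then:*

*(a) Every knockoff filter at level $\alpha$ has $\mathrm{TPR}\to0$.*

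*(b) The Benjamini–Hochberg procedure at level at most $\alpha$, applied to any CRT p-values, has $\mathrm{TPR}\le\mathrm{FDR}+o(1)$.*

*Proof.* See Appendix B.

The bound in (b) is also achieved by ignoring the data and selecting everything with a fixed probability. The theorem concerns these two families only. It makes no claim about sample splitting or conditional calibration.

## 5 Conclusion

Forward selection can be calibrated in finite samples, under arbitrary predictor dependence, without joint knockoffs, voting or refitting. Conditional dummies estimate how often nulls win by chance, and one exchange per candidate turns that estimate into a guarantee. The resulting procedure is asymptotically optimal for a broad class of correlated sparse regressions.

The guarantee averages over a random design and needs Assumption 1, so either the conditional laws or the Markov neighborhoods must be known. The results are theoretical, and no simulations are reported. The practical choice of $M$ and $\delta$ and the effect of estimated conditionals remain to be studied.

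## Appendix A: Compatibility of Variable Selectors

**LARS and the Lasso.** Let $r(\lambda)$ be the residual at correlation level $\lambda$, and set
$$
E_{1/\lambda}=\{x:|\langle x,r(\lambda)\rangle|\ge\lambda\}.
$$
The residual is continuous in $\lambda$, so hitting times are attained. Up to the time at which column $j$ reaches the level $\lambda$, the path equals the path computed without that column. This gives (Sel).

Between knots, $|\langle x,r(\lambda)\rangle|-\lambda$ is convex. The segment in which a vector first hits is therefore found by checking the knots.

**Stepwise rules.** Suppose that step $k$ selects the unselected column maximizing a finite score $S_k(x)\ge0$, computed from $x$, $y$ and the columns already selected. For $t\in(k-1,k]$, set
$$
E_t=\Bigl\{x:S_k(x)\ge\frac{k-t}{t-k+1}\Bigr\}
$$
up to and including the first time at which an unselected column belongs to this set. Put $E_t=\varnothing$ for the rest of the interval. A column has no effect on the regions until it enters, so (Sel) holds.

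OMP is the case $S_k(x)=|\langle x,r_{k-1}\rangle|/\sqrt n$, where $r_{k-1}$ is the least-squares residual after $k-1$ steps. Forward stepwise regression and score-based or deviance-based selection in generalized linear models are other cases.

## Appendix B: Proofs

### Proof of Lemma 1

Mark quantities after the permutation by a prime, and let $t=\min(\tau_j,\tau_j')$. By (Sel), the regions agree up to time $t$. If $t=\infty$, they agree everywhere.

Otherwise, some vector of race $j$ lies in $E_t=E_t'$, so $T_j\le t$ and $T_j'\le t$. Both races consist of the same vectors. Hence $T_j=T_j'$, and the same vectors attain this time.

The other columns are unchanged, so the same ones enter before $T_j$. Column $j$ enters before $T_j$ in neither configuration. Thus $q_j=q_j'$. ∎

### Proof of Theorem 1

Every $j\in\widehat{\mathcal A}$ satisfies $R_j\le\hat k\le|\widehat{\mathcal A}|$. This gives the first inequality, and (3) gives the last.

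For the equality, fix a null $j$. Condition on $X_{-j}$, $y$ and the seeds of all other variables. Since $j$ is null and the seeds are independent, Assumption 1 shows that $(d_{j0},\dots,d_{jM})$ is conditionally exchangeable.

The configuration $Z$ is now a fixed function of this tuple, because the other dummies are computed from $X_{-j}$, $d_{j0}$ and their seeds. The configuration $Z^j$ is the same function of the tuple with slots $0$ and $1$ exchanged.

Let $F_m(Z)$ be the indicator that slot $m$ alone attains $T_j$. Lemma 1 gives $F_0(Z)=F_1(Z^j)$. Reading a ratio as zero when its numerator vanishes, we obtain
$$
\mathbb E\frac1{R_j}=\mathbb E\frac{F_1(Z^j)}{\rho_j(Z^j)}=\mathbb E\frac{F_1(Z)}{\rho_j(Z)}.
$$
Permuting slots $1,\dots,M$ changes neither the design nor any price. The last expectation is therefore unchanged if $F_1$ is replaced by any $F_m$ with $m\ge1$. Averaging over these $m$ yields
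$$
\mathbb E\frac1{R_j}=\frac1M\,\mathbb E\frac{1\{j\text{ loses}\}}{\rho_j(Z)}.
$$
Summing over $j\in\mathcal N$ proves the equality.

Finally, by (2), $\rho_j(Z^j)$ depends only on the races of $Z^j$ decided by time $T_j$ and on the entries before that time. These are found by checking the vectors of $Z^j$ against its regions up to $T_j$. By Lemma 1, those are the regions of the original path. ∎

### Proof of Proposition 1

Here $\Sigma=I-\mathbf 1\mathbf 1^\top/(p+1)$ and $z=X^\top y/\|y\|\sim N(0,\Sigma)$. The vector $z$ has the law of $g-c\bar g\mathbf 1$, where $g$ is standard normal, $\bar g$ is the mean of its entries and $c\in(0,1)$. Hence
$$
\max_j|z_j|=(1+o_P(1))\sqrt{2\log p}.
$$
By (1),
$$
\frac{\langle d_{im},y\rangle}{\|y\|}=\Bigl(\frac{z_i}2+\frac{g_{im}}{\sqrt2}\Bigr)-\frac{\mathbf 1^\top z}{2},
$$
with standard normal $g_{im}$ independent of $z$. The bracket is centered Gaussian with variance at most $3/4$, and $\mathbf 1^\top z$ has variance less than $1$. The maximum absolute value over all dummies is thus at most $(1+o_P(1))\sqrt{(3/2)\log p}$.

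With probability tending to one, the first entry therefore precedes the hitting time of every dummy. The first entrant then wins, its unaudited price is at most $1$, and it is selected. All variables are null, so the FDR tends to $1$. ∎

### Proof of Theorem 2

For a null $j$, put
$$
\xi_j=\frac{1\{j\text{ wins}\}-1\{j\text{ loses}\}/M}{q_j}.
$$
Let $Y$ be bounded and unchanged by permutations of race $j$. The exchange argument in the proof of Theorem 1 gives
$$
\mathbb E[Y\,1\{j\text{ loses}\}]=M\,\mathbb E[Y\,1\{j\text{ wins}\}].\tag{6}
$$
Taking $Y=q_j^{-2}$, we get
$$
\sum_{j\in\mathcal N}\mathbb E\xi_j^2=\Bigl(1+\frac1M\Bigr)\sum_{j\in\mathcal N}\mathbb E\frac{1\{j\text{ wins}\}}{q_j^2}\le2v.
$$

Partition $\mathcal N$ into $\Delta+1$ classes, none of which contains two neighbors. List one class as $j_1,j_2,\dots$ by increasing $T_j$, breaking ties by index.

Fix $j$ in this class. Permuting race $j$ changes neither the regions up to $T_j$ nor the vectors in the other races of the class. It therefore preserves the event $\{j_l=j\}$ and, on this event, the values $q_j,\xi_{j_1},\dots,\xi_{j_{l-1}}$. Applying (6) and summing over $j$ shows that $(\xi_{j_l})_l$ is a martingale difference sequence.

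For each $k$, the members with $q_j\le k$ form an initial segment of the list. Doob's $L^2$ inequality within classes and the Cauchy–Schwarz inequality across classes give
$$
\mathbb E\max_k\Bigl(\sum_{j\in\mathcal N,\ q_j\le k}\xi_j\Bigr)^2\le8(\Delta+1)v.
$$
By Markov's inequality, the following holds for all $k$ with the stated probability:
$$
\sum_{j\in\mathcal N:\ j\text{ loses},\ q_j\le k}\frac1{q_j}\le M(\Gamma_k+\eta).
$$

Work on this event. Take $k$ as in the theorem and $j\in\mathcal W_k$. Say that $j$ is the $l$-th loser in $Z^j$. The first $l$ losers consist of $j$, at most $\Delta$ neighbors of $j$, and some non-neighbors $i$. By Lemma 1, each such $i$ also loses in $Z$, with the same $q_i\le k$. Hence, in $Z^j$,
$$
\sum_{i\le l}\frac1{c_i}\le\frac{1+\Delta+Q_k+M(\Gamma_k+\eta)}{1-\delta}\le(1-\delta)\alpha M.
$$
It follows that $R_j\le\lceil(1-\delta)k\rceil\le|\mathcal W_k|$ for all $j\in\mathcal W_k$. Therefore $\hat k\ge|\mathcal W_k|$ and $\mathcal W_k\subseteq\widehat{\mathcal A}$. ∎

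### Proof of Corollary 1

For $q\le k$, let $\pi_q$ be the probability that an independent copy $d$ of a column hits no later than the $q$-th entry. Put $\pi_0=0$.

Suppose that this happens and that a null $j$ is not among the first $q$ entrants. By (Sel), $d$ would then be among the first $q$ entrants if it replaced $x_j$. This replacement preserves the law of the data. Summing over the nulls gives
$$
(|\mathcal N|-q)\,\pi_q\le q.
$$

The dummies are i.i.d. and independent of the data. Hence $\mathbb E(k-|\mathcal W_k|)\le kM\pi_k=o(k)$. Summation by parts gives
$$
\mathbb EQ_k\le|\mathcal A|M\sum_{q\le k}\frac{\pi_q-\pi_{q-1}}q\le\frac{|\mathcal A|Mh_k}{|\mathcal N|-k}=o(M).
$$
Now apply Theorem 2 with $\Delta=0$ and with $\eta/2$ in place of $\eta$. ∎

### Proof of Theorem 3(a)

The FDR bound is Theorem 1, applied conditionally on $\beta$. Since $|\mathcal A|/s\to1$ in $L^1$, every rule satisfies
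$$
\mathrm{TPR}=\frac{\mathbb E|\widehat{\mathcal A}\cap\mathcal A|}{s}+o(1)=\frac1p\sum_j\mathbb P(j\in\widehat{\mathcal A}\mid\beta_j\ne0)+o(1).\tag{7}
$$

Fix $\eta\in(0,1)$. Put $\lambda=\lambda_0+5\eta$, $\kappa=\|\Sigma\|+\|\Theta\|$ and $k_0=\lfloor s\gamma^2\rfloor$. Constants $C$ may depend on $\eta$ and on the constants of Assumption 2. Note that $\Theta_{jj}\ge1$.

The *score* of $x$ against a residual $r$ is $|\langle x,r\rangle|/\sqrt n$. The *short run* is OMP stopped when all scores are below $\lambda$, or after $k_0$ steps. It is an initial part of the path used by Algorithm 1. Let $A_k$ be its selected sets, $A$ the last of them, and $f=P_Ay$.

**Step 1: the short run stops by the threshold.** Let $\bar X=(\bar x_1,\dots,\bar x_p)$ and $\Lambda=\operatorname{diag}(\Theta)$. The rows of $\bar X$ have covariance
$$
\Sigma-2\Lambda^{-1}+\Lambda^{-1}\Theta\Lambda^{-1}\preceq\kappa I.
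$$
The following statements hold on an event $\Omega$ of probability $1-O(p^{-2})$.

1. The ratios $\|x_j\|^2/n$ and $\|\varepsilon\|^2/n$ are $1+o(1/\log p)$, uniformly in $j$.
2. $|\mathcal A|\le2s$ and $\|X\beta\|^2\le Cs\gamma$.
3. $\|P_I\varepsilon\|^2\le k_0(\lambda_0+\eta)^2$ whenever $|I|\le k_0$.
4. $\|X_I\|^2\le9\kappa n$ and $\|\bar X_I\|^2\le9\kappa n$ whenever $|I|\le s\gamma^6$.

Items 1 and 2 follow from chi-square and binomial tail bounds. For item 3, apply
$$
\mathbb P(\chi^2_{k_0}\ge k_0x)\le e^{-k_0(x-1-\log x)/2}
$$
with $x=(\lambda_0+\eta)^2\ge2\log(p/s)+2\eta\lambda_0$ to the at most $(ep/k_0)^{k_0}$ sets of size $k_0$. For item 4, an $n\times k$ standard Gaussian matrix with $k\le n$ has norm above $3\sqrt n$ with probability at most $e^{-n/2}$ (Davidson and Szarek, 2001). A union bound applies because $s\gamma^6\log p=o(n)$.

On $\Omega$, each step of the short run lowers the squared residual norm by at least $(\lambda-\eta)^2$. If the run made $k_0$ steps, we would have
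$$
\sqrt{k_0}\,(\lambda_0+4\eta)\le\|f\|\le\sqrt{Cs\gamma}+\sqrt{k_0}\,(\lambda_0+\eta).
$$
This is false for large $p$. So the run stops by the threshold, and items 2 and 3 give
$$
\|f\|^2\le Cs\gamma^3.\tag{8}
$$
The same holds for the short run with any one column removed.

**Step 2: all audited prices in the short run are small.** Call $i$ *flagged* if one of its dummies has score at least $\lambda-\eta$ against some residual of the short run. These residuals are $\varepsilon+u_k$, where $u_k=X\beta-P_{A_k}y$. By (1), a flagged $i$ satisfies at least one of the following, for some $m$ and $k$:
$$
|\langle d_{im},\varepsilon\rangle|\ge(\lambda_0+2\eta)\sqrt n,\qquad|\langle U_{im},u_k\rangle|\ge\eta\sqrt n,\qquad|\langle\bar x_i,u_k\rangle|\ge\eta\sqrt n .
$$

In the first case, $\langle d_{im},\varepsilon\rangle/\|\varepsilon\|$ is standard normal, and on $\Omega$ its absolute value is at least $\lambda_0+\eta$. The expected number of such pairs $(i,m)$ is at most $2Mse^{-\eta\lambda_0}$.

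With probability tending to one, the second case never occurs. Indeed, the seeds are independent of the $u_k$, and $\|u_k\|^2\le Cs\gamma^3\le np^{-\nu/2}$ on $\Omega$ for large $p$.

For the third case, the vectors $P_{A_k}y$ have orthogonal increments. Each is a sum of at most $1+\log_2p$ dyadic blocks of increments. At each scale, the squared norms of the blocks add up to at most $\|f\|^2$. For $|I|\le s\gamma^6$, the Cauchy–Schwarz inequality, item 4 and (8) therefore give
$$
\sum_{i\in I}\max_k\langle\bar x_i,u_k\rangle^2\le C\kappa n\bigl(\|X\beta\|^2+\|f\|^2\log^2p\bigr)\le Cns\gamma^5 .
$$
So the third case concerns at most $Cs\gamma^5$ variables. In total, the number of flagged variables is
$$
F=O_P(Mse^{-\eta\lambda_0}+s\gamma^5).
$$

Let $\mathcal W$ be the set of winners in $A$, and let $j\in\mathcal W$. Each nonempty region $E_t$ with $t\le T_j$ has a threshold $\lambda_t\ge\lambda$. Against the corresponding residual, both $x_j$ and $d_{j1}$ have score at most $\lambda_t$. By (4), the audit changes the score of a dummy of $i$ by at most $2|\Theta_{ij}|\lambda_t$.

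Consequently, if $i\ne j$ loses in $Z^j$ by time $T_j$, then $i$ is flagged or $|\Theta_{ij}|>\eta/(2\lambda)$. Since $\sum_i\Theta_{ij}^2\le\kappa^2$, the latter holds for at most $C\gamma^2$ indices. The second price in (2) now gives
$$
\max_{j\in\mathcal W}R_j\le\frac{(F+C\gamma^2)h_p}{\delta\alpha M}=O_P\Bigl(se^{-\eta\lambda_0}\log^2p+\frac{s\gamma^7}M\Bigr)=o_P(s).
$$
If $|\mathcal W|$ is at least this maximum, all of $\mathcal W$ is selected. In either case,
$$
|\mathcal W\setminus\widehat{\mathcal A}|=o_P(s).\tag{9}
$$

**Step 3: a signal is invisible without its own column.** Let $f^j$ be the final fit of the short run without column $j$. Let $B_j$ be the event that at least one of the following holds:

- some dummy of $j$ would enter the short run if it replaced $x_j$;
- $|\langle d_{j1},f^j\rangle|\ge\eta\sqrt n$.

This event depends only on $X_{-j}$, $y$ and the seeds of $j$.

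Given $\beta_j=0$, each dummy of $j$ is exchangeable with $x_j$. Also, $f^j=f$ when $j\notin A$. Therefore
$$
\mathbb P(B_j\mid\beta_j=0)\le M\,\mathbb P\bigl(j\in A\text{ or }|\langle x_j,f\rangle|\ge\eta\sqrt n\ \big|\ \beta_j=0\bigr).
$$
On $\Omega$, item 4 and (8) show that the event on the right holds for at most $Cs\gamma^4$ indices $j$. Hence
$$
\frac1p\sum_j\mathbb P(B_j\mid\beta_j=0)\le p^{-\vartheta+o(1)}.\tag{10}
$$

Given $X_{-j}$ and $\beta$, the vector $y-X_{-j}\beta_{-j}$ has law
$$
N\bigl(\beta_j\bar x_j,\ (1+\beta_j^2/\Theta_{jj})I\bigr).
$$
By Pinsker's inequality, replacing the covariance by $I$ changes this law by $O(\mu^2/\sqrt n)=o(1)$ in total variation.

The entries of $\bar x_j$ have variance $1-1/\Theta_{jj}\le1-1/C_0$. So there is a constant $\theta\in(0,1)$ such that, given $\beta_j\neq0$, we have $\|\beta_j\bar x_j\|\le\theta\lambda_0$ with probability $1-o(1)$. The log-likelihood ratio of the shifted law against $\beta_j=0$ is then at most $\theta^2\vartheta\log p+O_P(\lambda_0)$. It is thus below $\theta\vartheta\log p$ with probability $1-o(1)$. Uniformly in $j$,
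$$
\mathbb P(B_j\mid\beta_j\ne0)\le p^{\theta\vartheta}\,\mathbb P(B_j\mid\beta_j=0)+o(1).
$$
Together with (10), this gives
$$
\frac1p\sum_j\mathbb P(B_j\mid\beta_j\ne0)\to0.\tag{11}
$$

**Step 4: active variables win.** Condition on $\beta_j\ne0$. The event $\Omega$ still has probability $1-o(1)$, and all estimates below are uniform in $j$.

Given $(X_{-j},y,\beta)$, the vector $x_j-d_{j1}$ is Gaussian, with covariance at most $2I$ and with a mean of norm $O_P(\mu)$. By (8) for $f^j$,
$$
\langle x_j-d_{j1},f^j\rangle=O_P(\mu\|f^j\|)=o_P(\sqrt n).
$$
Outside $B_j$ and an event of probability $o(1)$, we thus have $|\langle x_j,f^j\rangle|\le2\eta\sqrt n$.

Given $\beta$, the quantity $\langle x_j,y\rangle/\sqrt n$ is a normalized sum of i.i.d. products of Gaussians. Its mean is $\sqrt n(\Sigma\beta)_j$, and its variance is $1+o(1)$ when $|\mathcal A|\le2s$. The mean differs from $\pm\mu$ by a centered term of variance at most $p^{-\vartheta}\mu^2\kappa^2=o(1)$. The Berry–Esseen theorem gives
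$$
\mathbb P\bigl(|\langle x_j,y\rangle|\ge(\lambda+2\eta)\sqrt n\ \big|\ \beta_j\ne0\bigr)\ge\Phi(b-7\eta)-o(1).
$$

When both bounds hold, $x_j$ has score at least $\lambda$ against $y-f^j$. On $\Omega$ this forces $j\in A$. Otherwise $y-f^j$ would be the final residual of the short run, against which all scores are below $\lambda$.

Outside $B_j$, the variable also wins. Indeed, by (Sel), a dummy that hits no later than $x_j$ would enter the short run in its place. With (11), we obtain
$$
\frac{\mathbb E|\mathcal W\cap\mathcal A|}{s}\ge\Phi(b-7\eta)-o(1).
$$
Since $|\mathcal A|/s$ is uniformly integrable, (7) and (9) give the same lower bound for the TPR. Let $\eta\downarrow0$. ∎

### Proof of Theorem 3(b)

Let $\widehat{\mathcal A}'=\widehat{\mathcal A}$ if $|\widehat{\mathcal A}|\le s\log p$, and $\widehat{\mathcal A}'=\varnothing$ otherwise. In the second case, the false discovery proportion of $\widehat{\mathcal A}$ is at least $1-2/\log p$ whenever $|\mathcal A|\le2s$. Thus
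$$
\mathrm{TPR}(\widehat{\mathcal A})\le\mathrm{TPR}(\widehat{\mathcal A}')+\mathrm{FDR}(\widehat{\mathcal A})+o(1).\tag{12}
$$
The probabilities $w_j=\mathbb P(j\in\widehat{\mathcal A}'\mid\beta_j=0)$ have average at most $2p^{-\vartheta}\log p$.

Put $\mu_j=\mu\|x_j\|/\sqrt n=\mu+o_P(1)$ and $z_j=\langle x_j,y-X_{-j}\beta_{-j}\rangle/\|x_j\|$. Given $X$ and $\beta_{-j}$, the likelihood ratio of $\sqrt n\beta_j=\mu$ against $\beta_j=0$ is $\exp(\mu_jz_j-\mu_j^2/2)$. On the event $z_j\le\lambda_0-\eta$, it is at most $e^{(\lambda_0-\eta)^2/2}$. Under the alternative, $z_j\sim N(\mu_j,1)$.

The negative sign is treated in the same way. Therefore
$$
\mathbb P(j\in\widehat{\mathcal A}'\mid\beta_j\ne0)\le\Phi(b+\eta)+w_j\,e^{(\lambda_0-\eta)^2/2}+o(1).
$$
The average of the middle term is $O(e^{-\eta\lambda_0}\log p)=o(1)$. Combine this with (7) and (12), and let $\eta\downarrow0$. ∎

### Proof of Theorem 4

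**(a)** Let $\tilde X$ be the knockoff matrix. By pairwise exchangeability, there are numbers $a_j\ge0$ such that a row of $X-\tilde X$ has covariance $2\operatorname{diag}(a)$ and a row of $X+\tilde X$ has covariance $4\Sigma-2\operatorname{diag}(a)$. The latter matrix is positive semidefinite, so
$$
\sum_ja_j\le2\,\mathbf 1^\top\Sigma\mathbf 1=O(p/\log^2p).
$$

Fix $\beta$, and let $\mathsf P$ be the law of $(X,\tilde X,y)$. Let $\mathsf P^S$ be its image under swapping the columns in $S$ with their knockoffs, and let $\bar{\mathsf P}$ be the average over all $S\subseteq\{1,\dots,p\}$. These laws share the marginal of $(X,\tilde X)$. By convexity of the Kullback–Leibler divergence,
$$
\mathrm{KL}(\mathsf P\,\|\,\bar{\mathsf P})\le\max_S\tfrac12\,\mathbb E\|(X-\tilde X)_S\beta_S\|^2\le n\sum_j\beta_j^2a_j .
$$
The mean of the right side over $\beta$ is $O(s\mu^2/\log^2p)=o(s)$.

The law $\bar{\mathsf P}$ is invariant under swaps. Under it, the signs of the nonzero knockoff statistics are independent and fair, given their magnitudes.

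Suppose that the filter selects at least $\eta s$ variables. Since $\alpha\le1/2$, there is then an $m\ge\eta s$ such that the $m$ statistics of largest magnitude are nonzero and at most a third of them are negative. By Hoeffding's inequality and a union bound over $m$, this has $\bar{\mathsf P}$-probability at most $20e^{-\eta s/18}$.

For any event $E$,
$$
\mathsf P(E)\le\frac{\mathrm{KL}(\mathsf P\,\|\,\bar{\mathsf P})+\log2}{\log(1/\bar{\mathsf P}(E))}.
$$
Averaging over $\beta$ gives $\mathbb P(|\widehat{\mathcal A}|\ge\eta s)\to0$ for every $\eta>0$. Hence $\mathrm{TPR}\to0$.

**(b)** Fix $\beta$ with $\beta_j\ne0$. Compare the law of the data with the law obtained by redrawing $x_j$ given $X_{-j}$.

The log-likelihood ratio is the information density of the $n$ i.i.d. Gaussian pairs formed by the entries of $x_j-\bar x_j$ and $\beta_j(x_j-\bar x_j)+\varepsilon$. With $\omega=\beta_j^2/\Theta_{jj}$, its mean is
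$$
\frac n2\log(1+\omega)\le\Bigl(\frac34+o(1)\Bigr)\vartheta\log p,
$$
and its variance is $n\omega/(1+\omega)\le\mu^2$. By Chebyshev's inequality, the likelihood ratio is at most $p^{0.8\vartheta}$ with probability $1-o(1)$.

Every CRT p-value $\mathsf p_j$ therefore satisfies
$$
\mathbb P(\mathsf p_j\le p^{-\vartheta}\log p\mid\beta_j\ne0)\le p^{-0.2\vartheta}\log p+o(1)\to0,
$$
uniformly in $j$.

If the Benjamini–Hochberg procedure selects at most $s\log p$ variables, then every selected p-value is at most $p^{-\vartheta}\log p$. By (7), the truncated rule $\widehat{\mathcal A}'$ has $\mathrm{TPR}\to0$. The claim follows from (12). ∎
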